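# Minimax experimental design with limited randomness: Interpolating between deterministic and randomized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimental design that must withstand arbitrary responses has to be randomized. We ask how much randomization it needs. Suppose that a design queries $k$ out of $n$ responses in dimension $d$, and that the queried subset must come from a list of $N$ subsets fixed in advance. We determine the worst-case risk of such designs up to a constant factor, for every $N$ and every spectrum of the design matrix, when $k$ lies between a constant multiple of $d$ and $n/4$. For prediction error it is $\Theta\big(\frac dk+\frac n{Nk}\big)$. In particular, $O(n/d)$ subsets are as good as unlimited randomness, and this number is optimal. The list can be built in deterministic polynomial time so that its estimators average exactly to the least squares solution. We then describe the trade-off for each individual matrix by a semidefinite program, which shows that the randomness a design needs is the ratio of its classical E-optimality criterion to its worst-case risk. The program gives the optimal sample size up to a constant factor once $k\ge d\log d$. Below that size, its worst-case gap is $\Theta(\log d/\log\log d)$.

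## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a matrix of rank $d$ whose rows $x_i^\top$ describe $n$ possible experiments, and let $y\in\mathbb R^n$ hold their hidden responses. We wish to approximate the least squares solution $w_{\rm LS}=X^\dagger y$ after running only $k$ experiments. Throughout, we write
$$A=X^\dagger=[a_1,\dots,a_n],\qquad \phi=\operatorname{tr}\big((X^\top X)^{-1}\big),\qquad \lambda=\big\|(X^\top X)^{-1}\big\|,$$
where $\|\cdot\|$ is the Euclidean or spectral norm.

Dereziński, Clarkson, Mahoney and Warmuth (2019) introduced a minimax criterion for this task that assumes nothing about the responses. A *design of size $k$* in their sense is a random set $S\subseteq[n]$ with $|S|\le k$, together with a random function $\hat w$ of $y_S$, both drawn independently of $y$. It is *unbiased* if $\mathbb E[\hat w(y_S)]=w_{\rm LS}$ for all $y$. We call the smallest $\epsilon$ such that
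$$\mathbb E\,\|\hat w(y_S)-w_{\rm LS}\|^2\le\epsilon\,\|Xw_{\rm LS}-y\|^2\qquad\text{for all }y\in\mathbb R^n$$
the *risk* of the design. As they show, an unbiased design of risk $\epsilon$ also handles every random $y$ with finite second moment: its mean squared error exceeds that of $w_{\rm LS}$ by at most $\epsilon\,\mathbb E\|Xw^*-y\|^2$, where $w^*=X^\dagger\mathbb E[y]$. Using volume sampling and the *inverse scores* $\|a_i\|^2$, they proved that the optimal unbiased risk $R_k^*(X)$ is $O(\phi/k)$ once $k$ exceeds a constant multiple of $d\log n$.

Randomization is essential to this bound. When $X^\top X=I$ it reads $O(d/k)$, whereas the best guarantee for a fixed subset is of order $n/k$ (Boutsidis et al., 2013). However, the known randomized designs are spread over as many as $n^{\Omega(k)}$ subsets. How many subsets are really needed, and what is lost with fewer? The question matters whenever each possible plan has to be prepared, inspected or stored beforehand.

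### 1.1 Designs with small support

**Definition 1.** A design has *support size* $N$ if $S$ takes at most $N$ values. Let $R_{k,N}(X)$ be the infimum of the risk over designs of size $k$ and support size $N$. Let $R^*_{k,N}(X)$ be the infimum over the unbiased ones.

With no limit on $N$, the second quantity is $R_k^*(X)$. We write $|L|$ for the number of nonzero columns of a matrix $L$, so that computing $Ly$ takes $|L|$ responses. All constants, including those hidden in $O(\cdot)$, are absolute.

**Theorem 2.** *There is $C>0$ such that for any $X$, $k\ge Cd$ and $N\ge1$, one can compute in deterministic polynomial time matrices $L_1,\dots,L_N$ with $|L_j|\le k$ for which the estimator $L_jy$, with $j$ uniform in $[N]$, has risk at most*
$$\frac Ck\Big(\phi+\frac{n\lambda}N\Big).$$
*If $N\ge Cn/k$, then the design is also unbiased: $\frac1N\sum_jL_j=X^\dagger$.*

The bound is tight for every spectrum, even against biased and nonlinear estimators.

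**Proposition 3.** *For any positive definite $G\in\mathbb R^{d\times d}$ and $n\ge4d$, there is $X$ with $X^\top X=G$ such that $R_{k,N}(X)\ge\frac1{8k}\big(\phi+\frac{n\lambda}N\big)$ for all $k\le n/4$ and all $N$.*

We note three consequences.

1. *Estimation error.* The rate $\phi/k$ is reached, by an unbiased design, at $N=\lceil n\lambda/\phi\rceil$. In general a support of this order is necessary. The threshold lies between $n/d$ and $n$, and it does not depend on $k$.

2. *Prediction error.* Replacing $X$ by $X(X^\top X)^{-1/2}$ gives $\phi=d$ and $\lambda=1$. So for every $\epsilon\in(0,1)$ there is an unbiased design of size $O(d/\epsilon)$ with
$$\mathbb E\,\|X\hat w-y\|^2\le(1+\epsilon)\,\|Xw_{\rm LS}-y\|^2\qquad\text{for all }y$$
that uses $\lceil\log_2(n/d)\rceil$ fair coin flips. This is no more than it takes to pick a single row uniformly at random. At this sample size the number of flips is optimal up to an additive constant, provided $k\le n/4$.

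3. *Distributed averaging.* If machine $j$ computes $L_jy$ for an unbiased list of risk $\epsilon$, then the average over all machines is exactly $w_{\rm LS}$. Suppose an adversary who knows $y$ removes a fraction $\delta$ of the machines. By Cauchy–Schwarz, the average of the rest has squared error at most $\frac{\delta\epsilon}{(1-\delta)^2}\|Xw_{\rm LS}-y\|^2$.

An unbiased design must query every nonzero row with positive probability, so the condition $N\ge Cn/k$ is optimal up to the constant. The next result shows that reaching this support size also requires oversampling by a constant factor.

**Proposition 4.** *Let $d\le k\le n$. For Lebesgue almost every $X$, an unbiased design of size $k$ and finite risk has support size at least $\frac{d(n-d)+1}{d(k-d)+1}$. For $k=d$ this bound is attained.*

### 1.2 The optimal trade-off for a given matrix

A particular matrix may admit much better designs than Theorem 2 promises. To describe them we use a relaxation whose variables are the inclusion probabilities $p_i$ and the mean $B=[b_1,\dots,b_n]$ of a linear estimator.

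**Definition 5.** For $p\in[0,1]^n$ and $B\in\mathbb R^{d\times n}$, put $\tau_i=1/p_i-1$ and
$$\Gamma_i=(b_i-a_i)(b_i-a_i)^\top+\tau_i\,b_ib_i^\top .$$
When $p_i=0$ we require $b_i=0$ and omit the last term. Let $\Psi_{k,N}(X)$ be the infimum of $\epsilon$ subject to
$$BX=I,\quad \sum_ip_i\le k,\quad \|B-A\|^2\le\epsilon,\quad \max_i\operatorname{tr}\Gamma_i\le\epsilon,\quad \sum_i\Gamma_i\preceq N\epsilon\,I .$$
Let $\Psi^*_{k,N}(X)$ be the value with $B$ fixed to $A$, that is,
$$\Psi^*_{k,N}(X)=\inf_{\sum_ip_i\le k}\ \max\Big\{\max_i\tau_i\|a_i\|^2,\ \frac1N\Big\|\sum_i\tau_i\,a_ia_i^\top\Big\|\Big\}.$$

Both are semidefinite programs, because $\Gamma_i$ is $b_ib_i^\top/p_i$ plus an affine function of $b_i$.

**Theorem 6.** *There is $C>0$ such that for any $X$, $k\ge d$, $N\ge1$, $\gamma\ge2$ and $k'\ge C(\gamma k+d\log_\gamma d)$,*
$$\tfrac12R_{k',N}(X)\le\Psi_{k,N}(X)\le R_{k,N}(X).$$
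*If moreover $Nk\ge n$, then*
$$R^*_{k',N}(X)\le\Psi^*_{k,N}(X)\le R^*_{k,N}(X).$$

With $\gamma=2$ we may take $k'=O(k+d\log d)$. The two extremes of $N$ recover familiar criteria.

For $N=1$, use $\sum_i\Gamma_i=\sum_ib_ib_i^\top/p_i-(X^\top X)^{-1}$ and $\operatorname{rank}\Gamma_i\le2$. The Gauss–Markov theorem then shows that $\Psi_{k,1}$ is within a factor 2 of
$$\inf_p\big\|(X^\top\operatorname{diag}(p)X)^{-1}-(X^\top X)^{-1}\big\|,$$
which is E-optimal design measured against the full experiment.

At the other extreme, suppose that $X$ has no zero rows and
$$N\ge\Big\|\sum_i\frac{a_ia_i^\top}{\|a_i\|^2}\Big\|,$$
a number between $n/d$ and $n$. Then only the inverse scores matter in $\Psi^*_{k,N}$, and we get $R^*_{k',N}(X)\le R_k^*(X)$.

The whole range has a statistical interpretation. Call a design *linear* if $\hat w=Ly$ for a random matrix $L$ with $LX=I$. In the classical linear model with uncorrelated noise of unit variance, its excess E-criterion is
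$$\Lambda(L)=\big\|\operatorname{Var}[Ly]-\operatorname{Var}[w_{\rm LS}]\big\|=\big\|\mathbb E\,(L-A)(L-A)^\top\big\|.$$

**Corollary 7.** *With $k'$ as in Theorem 6, and the infimum taken over linear designs of size $k$ with unrestricted support,*
$$\tfrac12R_{k',N}(X)\le\inf_L\ \max\Big\{\operatorname{risk}(L),\frac{\Lambda(L)}N\Big\}\le R_{k,N}(X).$$

Thus any linear design can be replaced by a comparable one that uses only $\lceil\Lambda(L)/\operatorname{risk}(L)\rceil$ subsets.

For large $d$, the choice $\gamma=\sqrt{\log d}$ gives $k'=O(k\log d/\log\log d)$ for all $k\ge d$. This factor cannot be improved.

**Proposition 8.** *For every integer $\ell\ge4$ there are $X$, $k$ and $N$ with $d\le k\le3d$, $Nk\ge n$ and $\ell=\Theta(\log d/\log\log d)$, such that $\Psi^*_{k,N}(X)\le1$ but $R_{k',N}(X)\ge\ell/16$ for all $k'\le k\ell/12$.*

### 1.3 Construction and efficiency of the designs

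Each of our estimators fits a pilot model on a few responses and corrects it with a sample of residuals. Drawing $N$ such estimators independently and applying matrix concentration would lose a logarithmic factor and leave a bias. We use three ideas instead.

1. *Joint sparsification.* We attach a vector to every pair (experiment, position in the list) and sparsify all $nN$ vectors at once. The errors of the $N$ estimators form one off-diagonal block of the resulting matrix.
2. *Exact debiasing.* A short list can cancel the bias up to a remainder that is both smaller and supported on fewer rows. Iterating removes the bias entirely, at geometrically decreasing cost.
3. *Layered pilots.* For Theorem 6 we peel the rows into layers by leverage, and predict each layer from itself and the later layers. The prediction errors telescope, so they do not grow with the number of layers.

Running times count real arithmetic operations and are polynomial in $n$ and $N$. The designs of Theorem 6 are also computed in polynomial time from a feasible point of the program. We have not optimized constants.

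## 2 Related work

**Unbiased and worst-case regression.** Dereziński and Warmuth (2017) obtained unbiased estimators with expected loss bounds from volume sampling. For a $1+\epsilon$ loss factor, Dereziński et al. (2019) need $O(d\log n+d/\epsilon)$ responses, which Dereziński, Warmuth and Hsu (2022) improved to $O(d\log d+d/\epsilon)$. Chen and Price (2019) reach $O(d/\epsilon)$ with a biased estimator. None of these results controls the support size. Theorem 2 gives size $O(d/\epsilon)$, unbiasedness and optimal support simultaneously.

**Deterministic designs.** The case $N=1$ of Theorem 2 and Proposition 3 is essentially due to Boutsidis et al. (2013). Rounding of the E-optimal relaxation is treated by Allen-Zhu et al. (2017). To our knowledge, the range between one subset and unrestricted randomization has not been studied for this problem. Kallus (2021) discusses how much to randomize in the different setting of treatment assignment.

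**Small supports and samplers.** Support size is a classical concern, from Fisher's (1940) inequality for block designs to Wynn's (1977) use of Carathéodory's theorem for survey plans. Here Carathéodory's theorem compresses a linear design to $O(n^2)$ subsets. The sparsification theorem of de Carli Silva et al. (2016) gives $O(n)$ subsets at a constant factor in risk, but loses unbiasedness. Neither reaches $n/d$. When $X$ is the all-ones column, our question concerns samplers for the mean (Canetti et al., 1995; Xun and Zuckerman, 2025), and the rate in Theorem 2 is that of a bipartite Ramanujan graph (Marcus et al., 2015a). Regression adds the requirement that every estimator on the list be exact on a $d$-dimensional space of responses.

**Techniques.** We use two external results. One is the stable-rank form of the theorem of Batson et al. (2012), due to Cohen et al. (2016). The other is the strengthening by Kyng et al. (2020) of the Kadison–Singer theorem of Marcus et al. (2015b), made algorithmic by Ezeunala and Jiang (2026). Correcting a pilot fit with sampled residuals is the regression estimator of survey sampling (Cassel et al., 1976), and the terms $\tau_i\|a_i\|^2$ parallel the bound of Godambe and Joshi (1965). We also borrow bit-by-bit rounding (Lovász et al., 1986), the be-the-leader argument (Kalai and Vempala, 2005), and the optimality of linear methods under Gaussian priors (see Traub et al., 1988).

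## 3 Joint sparsification

For a list $M=(M_1,\dots,M_N)$ of matrices of equal shape, define
$$\bar M=\frac1N\sum_jM_j,\qquad \nu(M)=\Big\|\frac1N\sum_jM_j^\top M_j\Big\|^{1/2}.$$
Operations on lists are termwise. The quantity $\nu(M)$ is the spectral norm of the matrix obtained by stacking the $M_j/\sqrt N$. Hence $\nu$ is a norm, and $\|\bar M\|\le\nu(M)$. If $L_jX=I$ for all $j$, then each $L_j-A$ vanishes on the column span of $X$, so a uniformly chosen $L_j$ has risk $\nu(L-A)^2$.

Two elementary facts will be used repeatedly.

- The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.
- If the average of the $|M_j|$ is at most $s$, then at least half of them are at most $2s$. Using each of those matrices once or twice gives a list of the same length, and at most doubles $\nu(M-B)^2$ for any fixed $B$. We call this *pruning*.

**Lemma 9** (Cohen et al., 2016, Section 4). *There is $c_0\ge1$ such that the following holds. Suppose $\|\sum_tv_tv_t^\top\|\le2$ and $\sum_t\|v_t\|^2\le r$, where $r\ge1$. For any $\eta>0$, one can find in deterministic polynomial time weights $\xi_t\ge0$, at most $c_0r/\eta^2$ of them nonzero, with $\|\sum_t(\xi_t-1)v_tv_t^\top\|\le\eta$.*

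For $\eta<2$ this is their deterministic approximate matrix product theorem with accuracy $\eta/5$. For $\eta\ge2$, take all weights to be zero.

We first build many sparse subspace embeddings that together load the rows evenly.

**Lemma 10.** *Let $V$ have $n$ rows and at most $m$ orthonormal columns, where $m\ge1$. For $\eta>0$, $\rho\ge1$ and $N\ge1$, there are diagonal matrices $W_1,\dots,W_N\succeq0$ with*
$$\|V^\top W_jV-I\|\le\eta,\qquad\|\bar W-I\|\le\eta\rho,\qquad\frac1N\sum_j|W_j|\le\frac{c_0}{\eta^2}\Big(m+\frac n{\rho N}\Big).$$

**Proof.** Apply Lemma 9 to
$$v_{ij}=\big(e_j\otimes V^\top e_i,\ e_i/\sqrt{\rho N}\big),\qquad i\in[n],\ j\in[N].$$
The sum of their outer products has diagonal blocks $I$ and $I/\rho$, and trace at most $Nm+n/\rho$. Put $W_j=\operatorname{diag}(\xi_{1j},\dots,\xi_{nj})$. The two diagonal blocks of the error give the two norm bounds. ∎

These embeddings provide the pilot fits.

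**Lemma 11.** *Let $c_1=96c_0$, let $U$ have $n$ rows and at most $d$ orthonormal columns, and let $s\ge c_1d$. For every $N$ there are $P_1,\dots,P_N\in\mathbb R^{n\times n}$, with ranges in the span of $U$, such that*
$$P_jU=U,\qquad|P_j|\le s,\qquad\nu(P)^2\le c_1\max\{1,\ n/(Ns)\}.$$

**Proof.** Use Lemma 10 with $V=U$, $\eta=1/2$ and $\rho=\max\{1,16c_0n/(Ns)\}$. The average of the $|W_j|$ is then at most $s/2$. Let $P_j=U(U^\top W_jU)^{-1}U^\top W_j$. Since $W_j^{1/2}P_jy$ is an orthogonal projection of $W_j^{1/2}y$,
$$\|P_jy\|^2\le2\|W_j^{1/2}P_jy\|^2\le2\,y^\top W_jy .$$
Hence $\nu(P)^2\le2(1+\rho/2)\le3\rho$. Pruning completes the proof. ∎

## 4 Proof of Theorem 2

The following lemma will remove the bias of a list without making the list longer.

**Lemma 12.** *There is $c_2\ge1$ such that the following holds. Let $U$ have $n$ rows and at most $d$ orthonormal columns, and let $\Theta\in\mathbb R^{d\times n}$ satisfy $\Theta U=0$. If $s\ge c_2d$ and $N\ge c_2n/s$, then there is a list $D$ of length $N$ with*
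$$\bar D=\Theta,\qquad D_jU=0,\qquad|D_j|\le s,\qquad\nu(D)\le c_2\|\Theta\|.$$

**Proof.** If $n\le s$ or $\Theta=0$, take every $D_j=\Theta$. Otherwise normalize so that $\|\Theta\|=1$.

*One stage.* We construct a list $D'$ of length $O(n/s)$ with $D'_jU=0$, $|D'_j|\le s$ and $\nu(D')=O(1)$, whose remainder $\Theta'=\Theta-\bar D'$ satisfies
$$|\Theta'|\le3n/4,\qquad\|\Theta'\|\le1/2.\tag{1}$$

Let $\eta\le1/32$ be a small constant, fixed below. Let $V$ be an orthonormal basis for the span of the columns of $U$, the columns of $\Theta^\top$ and the all-ones vector. It has at most $3d$ columns. Apply Lemma 10 with $\rho=1$ and list length $\lceil4c_0n/(\eta^3s)\rceil$. If $c_2\ge12c_0/\eta^3$, the average of the $|W_j|$ is at most $\eta s/2$. Discard the matrices with $|W_j|>s/2$, which form at most a fraction $\eta$ of the list.

The mean of the remaining matrices satisfies $\bar W\preceq\frac{1+\eta}{1-\eta}I\preceq(1+4\eta)I$. It also satisfies $\operatorname{tr}\bar W\ge(1-\eta)n$, because the all-ones vector lies in the span of $V$. The nonnegative numbers $1+4\eta-\bar W_{ii}$ therefore sum to at most $5\eta n$, so at most $n/4$ indices have $\bar W_{ii}<1-16\eta$.

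For every other index $i$, divide the $i$th diagonal entry of each $W_j$ by $\bar W_{ii}$. This changes the entries by factors $1+O(\eta)$, and afterwards
$$\|V^\top W_jV-I\|=O(\eta),\qquad0\preceq I-\bar W\preceq I,\qquad|I-\bar W|\le n/4 .$$
Since $\Theta U=0$ and $(I-\bar W)^2\preceq I-\bar W$, it follows that
$$\|\Theta W_jU\|=O(\eta),\qquad\|\Theta(I-\bar W)\|^2=O(\eta),\qquad\|\Theta W_j^{1/2}\|=O(1).\tag{2}$$

Next apply Lemma 11 with budget $s/2$ and list length $\lfloor n/s\rfloor$. The resulting pilots use at most $n/2$ columns *in total*, and $\nu(P)^2\le4c_1$. The list $W$ is at least as long as $P$. Repeat $P$ cyclically to the same length, after which $\nu(P)^2\le8c_1$. Note that this bound does not depend on $\eta$. Define
$$D'_j=\Theta W_j(I-P_j).$$
Then $D'_jU=0$ and $|D'_j|\le s$. By (2) and $\bar W\preceq I$, we have $\nu(\Theta W)=O(1)$. Since $P_j=UU^\top P_j$, (2) also gives $\nu(\Theta WP)=O(\eta)$. Thus $\nu(D')=O(1)$. The remainder
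$$\Theta'=\Theta(I-\bar W)+\overline{\Theta WP}$$
has at most $n/4+n/2$ nonzero columns and norm $O(\sqrt\eta)$. Fixing $\eta$ small enough gives (1).

*Iteration.* We have $\Theta'U=0$. So we can repeat the stage on the nonzero columns of $\Theta'$, with $U$ restricted to the corresponding rows and replaced by an orthonormal basis of its span. Matrices built there are padded with zero columns.

This produces remainders $\Theta_0=\Theta,\Theta_1,\dots$ with $|\Theta_h|\le(3/4)^hn$ and $\|\Theta_h\|\le2^{-h}$. Stop at the first $h\ge1$ with $|\Theta_h|\le s$, and let the last stage consist of the single matrix $\Theta_h$. The means of all the stages sum to $\Theta$. Stage $h$ has $\nu=O(2^{-h})$ and length $M_h=O\big((3/4)^hn/s\big)$. This includes the last stage, since the preceding one had more than $s$ columns.

*Assembly.* Let $N_h$ be the largest multiple of $M_h$ not exceeding $\frac N4(3/4)^h$. Then $\sum_hN_h\le N$, and $N_h\ge\frac N8(3/4)^h$ if $c_2$ is large enough. Fill $N_h$ positions with copies of the list of stage $h$, multiplied by $N/N_h$, and fill the unused positions with zero matrices. The resulting list has mean $\Theta$, and
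$$\nu(D)^2\le\sum_h\frac N{N_h}\,O(4^{-h})=O\Big(\sum_h3^{-h}\Big)=O(1).\qquad∎$$

Given a list with $L_jX=I$, apply the lemma to $\Theta=\bar L-A$, with $U$ a basis for the column span of $X$. The list $L'=L-D$ then satisfies
$$\bar L'=A,\qquad L'_jX=I,\qquad|L'_j|\le|L_j|+s,\qquad\nu(L'-A)\le(1+c_2)\,\nu(L-A).\tag{3}$$

**Proof of Theorem 2.** Put $s=k/8$ and take $P$ from Lemma 11 for the column span of $X$. Let $Z_j=I-P_j$ and $\zeta=1+\nu(P)$, so that $Z_jX=0$ and $\nu(Z)\le\zeta$.

If $Ns\le n$, let $L_j=AP_j$. Then $L_jX=I$, $|L_j|\le s$, and $\nu(L-A)^2\le\lambda\zeta^2=O(n\lambda/(Nk))$.

If $Ns>n$, then $\zeta=O(1)$. Consider the vectors
$$v_{ij}=\Big(\frac{e_j\otimes a_i}{\sqrt\lambda},\ \frac{Z_j^\top e_i}{\zeta\sqrt N}\Big).$$
Both diagonal blocks of $\sum_{ij}v_{ij}v_{ij}^\top$ have norm at most 1, and the trace is at most $r=N\phi/\lambda+n$. Lemma 9 with $\eta^2=c_0r/(Ns)$ gives at most $Ns$ nonzero weights. Put $T_j=\operatorname{diag}(\xi_{1j},\dots,\xi_{nj})$ and
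$$L_j=AP_j+AT_j(I-P_j)=A+A(T_j-I)Z_j .$$
Then $L_jX=I$, and the average of the $|L_j|$ is at most $2s$. The off-diagonal block of the sparsification error is the stack of the matrices $(L_j-A)/(\zeta\sqrt{\lambda N})$. Therefore
$$\nu(L-A)^2\le\lambda\zeta^2\eta^2=\frac{c_0\zeta^2}s\Big(\phi+\frac{n\lambda}N\Big).$$
Pruning makes every $|L_j|\le k/2$.

In either case, if $N\ge2c_2n/k$, we apply (3) with the remaining budget $k/2$. The construction consists of linear algebra and $O(\log n)$ calls to Lemma 9, so it runs in deterministic polynomial time. ∎

## 5 Proof of Theorem 6

We begin with the lower bounds on the risk. The next lemma, proved in Appendix A, reduces them to linear designs.

**Lemma 13.** *Suppose a design of risk $R<\infty$ selects $S_j$ with probability $\pi_j>0$. Then there are matrices $L_j$, with nonzero columns only in $S_j$, such that $L_jX=I$ and $\Delta_j=L_j-A$ satisfies $\sum_j\pi_j\Delta_j^\top\Delta_j\preceq R\,I$. If the design is unbiased, we may also take $\sum_j\pi_jL_j=A$.*

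In particular $\pi_j\|\Delta_j\|^2\le R$ for every $j$. For support size $N$ this gives
$$\Lambda(L)=\Big\|\sum_j\pi_j\Delta_j\Delta_j^\top\Big\|\le NR.\tag{4}$$

Now let $L$ be any linear design of size $k$. Put $\Delta=L-A$, $B=\mathbb E L$ and $p_i=\Pr(i\in S)$. Cauchy–Schwarz gives $\mathbb E[Le_ie_i^\top L^\top]\succeq b_ib_i^\top/p_i$, so $\Gamma_i\preceq\mathbb E[\Delta e_ie_i^\top\Delta^\top]$. Hence $\operatorname{tr}\Gamma_i\le\operatorname{risk}(L)$ and $\sum_i\Gamma_i\preceq\Lambda(L)I$. By Jensen's inequality, $\|B-A\|^2\le\operatorname{risk}(L)$. Thus
$$\Psi_{k,N}(X)\le\max\{\operatorname{risk}(L),\ \Lambda(L)/N\},\tag{5}$$
and the same bound holds for $\Psi^*_{k,N}$ when $L$ is unbiased. Together, (4) and (5) prove the right-hand inequalities of Theorem 6. They also show that Corollary 7 follows from the theorem.

For the left-hand inequalities we need a sparsification lemma that respects prescribed probabilities. It is proved in Appendix B.

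**Lemma 14.** *There is $c_3\ge1$ such that the following holds. Let $p_t\in(0,1]$, $\tau_t=1/p_t-1$ and $\sum_tp_t\le K$, where $K\ge1$. Let $\sigma>0$. In each case below there are weights $\xi_t\in[0,1/p_t]$, at most $c_3K$ of them nonzero, with the stated error.*

1. *If $\sum_t\tau_t\|v_t\|^2v_tv_t^\top\preceq\sigma^2I$, then $\|\sum_t(\xi_t-1)v_tv_t^\top\|\le c_3\sigma$.*
2. *If $\sum_t\tau_t\|g_t\|^2f_tf_t^\top\preceq\sigma^2I$ and $\sum_t\tau_t\|f_t\|^2g_tg_t^\top\preceq\sigma^2I$, then $\|\sum_t(\xi_t-1)f_tg_t^\top\|\le2c_3\sigma$.*

Part 1 gives a variant of Lemma 10 with bounded weights.

**Lemma 15.** *Let $F\subseteq[n]$ and $0<\alpha\le N$. Suppose $0<\omega_i\le\min\{1,\alpha\}$ for $i\in F$, and $\sum_{i\in F}\omega_i\le\alpha d$. Then there are $\mu_{ij}\in[0,\alpha]$ for $i\in F$ and $j\in[N]$, only $O(Nd)$ of them nonzero, such that*
$$\sum_{i\in F}\mu_{ij}x_ix_i^\top\succeq\frac12\sum_{i\in F}\omega_ix_ix_i^\top\ \ \text{for all }j,\qquad\frac1N\sum_j\mu_{ij}\le\frac32\ \ \text{for all }i.$$

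**Proof.** Put $G=\sum_{i\in F}\omega_ix_ix_i^\top$ and $u_i=\sqrt{\omega_i}\,(G^\dagger)^{1/2}x_i$, so that $\sum_iu_iu_i^\top$ is an orthogonal projection. Apply Lemma 14(1) to
$$v_{ij}=\big(e_j\otimes u_i,\ \sqrt{\omega_i/N}\,e_i\big),\qquad p_{ij}=\min\big\{1,\ 8c_3^2(\|u_i\|^2+\omega_i/\alpha)\big\}.$$
We have $\sum_{ij}v_{ij}v_{ij}^\top\preceq2I$ and $\tau_{ij}\|v_{ij}\|^2\le1/(8c_3^2)$. So we may take $\sigma=1/(2c_3)$ and $K=16c_3^2Nd$, and the error is at most $1/2$. Let $\mu_{ij}=\xi_{ij}\omega_i\le\omega_i/p_{ij}\le\alpha$. The two diagonal blocks of the error give the two claims. ∎

The next lemma constructs the layered pilots. Pilot $j$ predicts $y_i$ by $m_{ij}^\top y$. Properties (b) and (c) will supply the two hypotheses of Lemma 14(2).

**Lemma 16.** *Let $\omega\in[0,1]^n$ satisfy $\sum_i\omega_i\le Nd$, let $\gamma\ge2$, and put $H=\lceil\log_\gamma d\rceil$. There is a set $\mathcal E$ of at most $(H+1)d$ indices with the following property. For $i\in\mathcal I=\{i:\omega_i>0\}\setminus\mathcal E$ and $j\in[N]$, there are $m_{ij}\in\mathbb R^n$ with $X^\top m_{ij}=x_i$ such that:*

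*(a) the sets $\bigcup_i\operatorname{supp}(m_{ij})$ have size $O((H+1)d)$ on average over $j$;*

*(b) $\frac1N\sum_{i,j}\omega_i\,m_{ij}m_{ij}^\top\preceq12\,I$;*

*(c) for every $j$, the sum of $\omega_i\|m_{ij}\|^2$ over those $i$ with $\|m_{ij}\|^2>2\gamma$ is at most $2N$.*

**Proof.** Put $\alpha_h=N\gamma^{-h}$ and $I_0=\{i:\omega_i>0\}$. For $h=0,\dots,H$ define
$$J_h=\{i\in I_h:\omega_i\le\alpha_h\},\qquad G_h=\sum_{i\in J_h}\omega_ix_ix_i^\top,\qquad I_{h+1}=\{i\in J_h:x_i^\top G_h^\dagger x_i>\gamma/\alpha_h\}.$$
Since $\sum_{i\in J_h}\omega_ix_i^\top G_h^\dagger x_i\le d$, we have $\sum_{i\in I_h}\omega_i\le\alpha_hd$ for every $h$. Hence $|I_h\setminus J_h|\le d$, and we set $\mathcal E=\bigcup_{h\le H}(I_h\setminus J_h)$.

With $J_{H+1}=\emptyset$, the layers $F_h=J_h\setminus J_{h+1}$ partition $J_0\supseteq\mathcal I$. Apply Lemma 15 to each layer $F_h$ with $\alpha=\alpha_h$. This defines $\mu_{ij}$ for all $i\in J_0$. Let $W_{jh}$ be diagonal, with entries $\mu_{ij}$ for $i\in J_h$ and zero elsewhere, and let $\hat G_{jh}=X^\top W_{jh}X$. Then $W_{jh}\preceq\alpha_hI$. Also $\hat G_{jh}\succeq G_h/2$, and these two matrices have the same range. For $i\in F_h$ define
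$$m_{ij}=W_{jh}X\hat G_{jh}^\dagger x_i .$$
Then $X^\top m_{ij}=x_i$. Property (a) holds because only $O((H+1)Nd)$ of the $\mu_{ij}$ are nonzero.

For (c), observe that
$$\|m_{ij}\|^2\le\alpha_h\,x_i^\top\hat G_{jh}^\dagger x_i\le2\alpha_h\,x_i^\top G_h^\dagger x_i .$$
If $h<H$ and $i\in F_h\setminus\mathcal E$, then $i\notin I_{h+1}$, so this is at most $2\gamma$. On the last layer, $\sum_{i\in F_H}\omega_i\|m_{ij}\|^2\le2\alpha_Hd\le2N$.

For (b), fix $j$ and $y$, and let $q_h(w)=\sum_{i\in F_h}\mu_{ij}(x_i^\top w-y_i)^2$. The vector $w_h=\hat G_{jh}^\dagger X^\top W_{jh}y$ minimizes $q_h+\dots+q_H$. Call the minimum $Q_h$, and put $Q_{H+1}=0$. Then $Q_h\ge q_h(w_h)+Q_{h+1}$, so by telescoping,
$$\sum_hq_h(w_h)\le Q_0\le\sum_i\mu_{ij}y_i^2 .$$
For $i\in F_h$ we have $m_{ij}^\top y=x_i^\top w_h$. Using the first bound of Lemma 15 on each layer,
$$\sum_i\omega_i(m_{ij}^\top y)^2\le2\sum_h\sum_{i\in F_h}\mu_{ij}(x_i^\top w_h)^2\le4\sum_hq_h(w_h)+4\sum_i\mu_{ij}y_i^2\le8\sum_i\mu_{ij}y_i^2 .$$
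By the second bound of Lemma 15, the average of the right side over $j$ is at most $12\|y\|^2$. ∎

**Proof of Theorem 6, left-hand inequalities.** A feasible point $(B,p,\epsilon)$ with $\epsilon>0$ satisfies
$$\sum_ip_i\le k,\qquad\tau_i\|b_i\|^2\le\epsilon,\qquad\sum_i\tau_ib_ib_i^\top\preceq N\epsilon\,I.\tag{6}$$
We first show that (6) and $BX=I$ yield a list of length $N$ with
$$L_jX=I,\qquad|L_j|=O(k+d\log_\gamma d),\qquad\nu(L-B)^2=O(\gamma\epsilon).\tag{7}$$

Let $\omega_i=\tau_i\|b_i\|^2/\epsilon\le1$. Taking the trace in (6) gives $\sum_i\omega_i\le Nd$, so Lemma 16 applies. For $i\in\mathcal I$ and $j\in[N]$, put
$$f_{ij}=e_j\otimes b_i/\sqrt N,\qquad g_{ij}=e_i-m_{ij},\qquad p_{ij}=p_i .$$
By (b),
$$\sum_{i,j}\tau_i\|f_{ij}\|^2g_{ij}g_{ij}^\top\preceq\frac{2\epsilon}N\sum_{i,j}\omega_i\big(e_ie_i^\top+m_{ij}m_{ij}^\top\big)\preceq26\,\epsilon\,I .$$
The matrix $\sum_{i,j}\tau_i\|g_{ij}\|^2f_{ij}f_{ij}^\top$ is block diagonal. By (6) and (c), its $j$th block is at most
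$$\frac1N\sum_i\tau_i\big(2+2\|m_{ij}\|^2\big)b_ib_i^\top\preceq(2+4\gamma)\,\epsilon\,I+4\epsilon\,I .$$
So Lemma 14(2) applies with $\sigma^2=13\gamma\epsilon$ and $K=Nk$. Define
$$L_j=B+\sum_{i\in\mathcal I}(\xi_{ij}-1)\,b_i\,g_{ij}^\top .$$
Since $g_{ij}^\top X=0$, we have $L_jX=I$. Moreover,
$$\nu(L-B)=\Big\|\sum_{i,j}(\xi_{ij}-1)f_{ij}g_{ij}^\top\Big\|\le2c_3\sigma .$$

Consider a column $i$ of $L_j$ outside the $j$th set in (a). If $i\in\mathcal I$, it equals $\xi_{ij}b_i$. Otherwise it equals $b_i$, which can be nonzero only if $i\in\mathcal E$ or $p_i=1$. Hence the average of the $|L_j|$ is $O(k+(H+1)d)$. Pruning gives (7).

Now replace each $p_i$ by $\min\{1,\kappa p_i\}$, where $\kappa\ge1$. This divides $\tau_i$ by at least $\kappa$, so (6) holds with $\kappa k$ and $\epsilon/\kappa$ in place of $k$ and $\epsilon$. Take $\kappa$ to be a large constant multiple of $\gamma$. Then (7) gives
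$$|L_j|=O(\gamma k+d\log_\gamma d),\qquad\nu(L-B)\le\frac{\sqrt\epsilon}{3+c_2}.$$
Since $\|B-A\|\le\sqrt\epsilon$, the risk $\nu(L-A)^2$ is at most $2\epsilon$. If $B=A$ and $Nk\ge n$, then (3) with $s=c_2k$ gives an unbiased list of risk at most $\epsilon$. Letting $\epsilon$ decrease to the value of the program completes the proof. ∎

Two questions remain open. Our lower bounds concern designs that choose $S$ before seeing any response, and we do not know whether Theorem 6 extends to adaptive queries with $N$ random seeds. We also do not know whether a stronger tractable relaxation closes the gap of Proposition 8 when $k<d\log d$.

## Appendix A. Basic lower bounds for designs with small support

**Proof of Lemma 13.** Let $\Pi=I-XX^\dagger$ and $f_j(y)=\mathbb E[\hat w(y_S)\mid S=S_j]$. The function $f_j$ depends only on $y_{S_j}$. By Jensen's inequality,
$$\sum_j\pi_j\|f_j(y)-Ay\|^2\le R\,y^\top\Pi y .$$
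Call a tuple $(L_j)$ *admissible* if each $L_j$ is supported on the columns $S_j$ and, in the unbiased case, $\sum_j\pi_jL_j=A$.

Let $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $L_jy$ be the $L^2$ projection of $f_j(y)$ onto the linear functions of $y$. The vector $y-\mathbb E[y\mid y_{S_j}]$ is centered and independent of $y_{S_j}$, so this projection depends only on $y_{S_j}$. Projection is a linear contraction that fixes $Ay$. Therefore $(L_j)$ is admissible, and
$$\operatorname{tr}\Big(\Sigma\sum_j\pi_j\Delta_j^\top\Delta_j\Big)\le R\operatorname{tr}(\Sigma\Pi).\tag{8}$$

Let $\mathcal K$ be the set of symmetric $Z$ such that $Z\succeq\sum_j\pi_j\Delta_j^\top\Delta_j$ for some admissible tuple. This set is nonempty and convex. It is also closed, because a bound on $Z$ bounds every $L_j$.

Suppose $R\Pi\notin\mathcal K$. Then some symmetric $\Sigma$ satisfies $\inf_{Z\in\mathcal K}\operatorname{tr}(\Sigma Z)>R\operatorname{tr}(\Sigma\Pi)$. Since $\mathcal K$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. Since its elements are positive semidefinite, the strict inequality survives adding a small multiple of $I$ to $\Sigma$. This contradicts (8).

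Hence some admissible tuple has $\sum_j\pi_j\Delta_j^\top\Delta_j\preceq R\Pi$. As $\Pi X=0$, this also forces $\Delta_jX=0$. ∎

**Proof of Proposition 3.** After a rotation of $\mathbb R^d$, assume $G^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $U=[u_1,\dots,u_d]$ consist of $d$ columns of the orthogonal discrete cosine transform, whose entries are at most $\sqrt{2/n}$ in absolute value. Put $X=UG^{1/2}$, so that row $r$ of $A$ is $\sqrt{\lambda_r}\,u_r^\top$.

Suppose $LX=I$ and $|L|\le k$. Row $l_r$ of $L$ satisfies $\langle l_r,u_r\rangle=\sqrt{\lambda_r}$, so Cauchy–Schwarz on its support gives $\|l_r\|^2\ge\lambda_rn/(2k)$. Hence
$$\|l_r-\sqrt{\lambda_r}\,u_r\|^2=\|l_r\|^2-\lambda_r\ge\frac{\lambda_rn}{4k}.$$
Each $\Delta_j$ in Lemma 13 therefore has $\|\Delta_j\|_F^2\ge\phi n/(4k)$ and $\|\Delta_j\|^2\ge\lambda n/(4k)$. Taking the trace in that lemma gives $R\ge\phi/(4k)$. Choosing $j$ with $\pi_j\ge1/N$ gives $R\ge\lambda n/(4kN)$. The average of these two bounds is the claim. ∎

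**Proof of Proposition 4.** Fix $X_0$ whose $d\times d$ minors are all nonzero. Its left inverses form an affine space $\mathcal L$ of dimension $d(n-d)$. For $|S|=d$, let $L_S$ be the left inverse supported on $S$.

These points affinely span $\mathcal L$. To see this, fix $S$. For $i\notin S$, let $z_i\ne0$ be supported on $S\cup\{i\}$ with $z_i^\top X_0=0$. Its entries on $S\cup\{i\}$ are all nonzero. For $r\in S$,
$$L_{S\cup\{i\}\setminus\{r\}}-L_S=-\frac{L_Se_r\,z_i^\top}{(z_i)_r}.$$
The $d$ vectors $L_Se_r$ are linearly independent, and so are the $n-d$ vectors $z_i$. Thus these $d(n-d)$ differences are linearly independent.

Now fix $N$ sets of size at most $k$, with $N$ below the claimed bound. Let $\mathcal H$ be the affine hull of the left inverses supported on one of these sets. Then
$$\dim\mathcal H\le N\big(d(k-d)+1\big)-1<\dim\mathcal L .$$
Let $X=DX_0$ with $D$ positive diagonal. If $X$ has an unbiased design of finite risk on these sets, Lemma 13 gives
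$$X^\dagger D=(X_0^\top D^2X_0)^{-1}X_0^\top D^2\in\mathcal H .$$
The left side is a rational function of $D$. If it lay in $\mathcal H$ for a set of $D$ of positive measure, it would do so for all $D$. Taking limits would put every $L_S$ in $\mathcal H$, a contradiction. There are finitely many choices of the sets, so Fubini's theorem gives the lower bound for almost every $X$.

For $k=d$, volume sampling expresses $X^\dagger$ as a convex combination of left inverses supported on $d$ columns (Dereziński and Warmuth, 2017). By Carathéodory's theorem, $d(n-d)+1$ of them suffice. ∎

## Appendix B. Omitted proof from Section 5

**Theorem 17** (Kyng et al., 2020, Corollary 1.6; Ezeunala and Jiang, 2026, Theorem 1.1). *For positive semidefinite matrices $Y_t$ of rank at most one, there are signs $\varepsilon_t\in\{\pm1\}$ with $\|\sum_t\varepsilon_tY_t\|\le4\|\sum_tY_t^2\|^{1/2}$. For rational inputs, signs achieving the constant 13 in place of 4 can be found in deterministic polynomial time.*

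We work with the constant 13, so that the proof is constructive. Rounding the bounded vectors below to rationals affects only the constants.

**Proof of Lemma 14.** *Part 1.* Scale so that $\sigma=1$, and let $T$ be the number of terms. Round $\max\{p_t,1/T\}$ up to a power of two and call the result $p_t$. The hypothesis still holds, the bound $\xi_t\le1/p_t$ only becomes stronger, and now $\sum_tp_t\le4K$.

Give weight 1 to the terms with $p_t=1$, of which there are at most $4K$. For the others, $1/p_t\le2\tau_t$, so the numbers $\theta_t=\|v_t\|^2/p_t$ satisfy $\sum_t\theta_tv_tv_t^\top\preceq2I$. Give weight 0 to the terms with $\theta_t>1$. This causes an error of at most 2.

For the remaining terms, put
$$\beta_t=\theta_t+1/K\le2,\qquad z_t=\big(v_t,\ \sqrt{\beta_t}\,v_t,\ \sqrt{p_t/K}\big).$$
Then $\|z_t\|^2\le2\beta_tp_t$. The second and third diagonal blocks of $\sum_tz_tz_t^\top$ have norms at most 6 and 4.

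Start from $\xi_t=1$ and perform rounds $h=\lceil\log_2T\rceil,\dots,1$. In round $h$, apply Theorem 17 to the matrices $Y_t=\xi_tz_tz_t^\top$ with $\xi_tp_t=2^{-h}$, and multiply their weights by $1+\varepsilon_t$. Let $e=\|\sum_t(\xi_t-1)z_tz_t^\top\|$ be the error before the round. Then
$$\sum_tY_t^2\preceq2^{1-h}\sum_t\xi_t\beta_tz_tz_t^\top .$$
The three diagonal blocks of the last sum have norms at most $6+e$, $2(6+e)$ and $2(4+e)$. So the round increases $e$ by at most $13\sqrt{10\cdot2^{-h}(6+e)}$, and hence increases $\sqrt{6+e}$ by at most $21\cdot2^{-h/2}$. These increments are summable, so the final error is $e=O(1)$.

At the end, each $\xi_t$ is $0$ or $1/p_t$. The third diagonal block shows that at most $(4+e)K$ of them are nonzero. The first diagonal block gives the error bound.

*Part 2.* Give weight 0 to the terms with $f_t=0$ or $g_t=0$. Rescale each other pair by reciprocal factors so that $\|f_t\|=\|g_t\|$. This changes neither the hypotheses nor $f_tg_t^\top$. For $v_t=(f_t,g_t)$, both diagonal blocks of $\sum_t\tau_t\|v_t\|^2v_tv_t^\top$ have norm at most $2\sigma^2$. Apply Part 1 with $2\sigma$ in place of $\sigma$, and take the off-diagonal block. ∎

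## Appendix C. Proof of Proposition 8

*Construction.* Let $\kappa=\ell^3$, $n_h=\kappa^{2h}$, $m=N=\kappa^{2\ell}$ and $k=3m$. Partition the experiments into cells $F_{g,h}$ of size $n_h$, indexed by a *block* $g\in[m]$ and a *level* $h\in[\ell]$. Then $n\le2m^2\le Nk$.

At level $h$, split the blocks into $n_h$ groups of equal size. For each group, form the row vector that equals $(\ell n_h)^{-1/2}$ on the level-$h$ cells of that group and zero elsewhere. Let $A_0$ be the matrix of all these rows. It has between $m$ and $2m$ rows, with disjoint supports of size $m$.

For each block $g$, let $f_g\in\mathbb R^n$ equal $\kappa^{-h/2}$ on $F_{g,h}$ for every $h$, and zero outside the block. Append at most $m$ rows of very small norm to $A_0$, so that the resulting matrix $A$ has full row rank and its row space contains every $f_g$. Put $X=A^\dagger$. Then $X^\dagger=A$, and every $f_g$ lies in the column span of $X$. Also $m\le d\le3m$, and $m=\ell^{6\ell}$ gives $\ell=\Theta(\log d/\log\log d)$.

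*The program has small value.* Take $p_i=3/(\ell n_h)$ at level $h$, so that $\sum_ip_i=k$. For the columns of $A_0$, both terms in the definition of $\Psi^*_{k,N}$ are at most $1/3$. Hence $\Psi^*_{k,N}(X)\le1$ once the appended rows are small enough.

*Every small design has large risk.* Consider a design of size at most $k\ell/12=m\ell/4$, support size $N$ and risk $R<\infty$. By Lemma 13 we may assume it is linear, with $\Delta=L-A$ satisfying $\Delta f_g=0$, $\mathbb E\Delta^\top\Delta\preceq RI$ and (4).

For a cell $F_{g,h}$, let $u$ be the row of $A_0$ that is nonzero on it, and let $\delta_u$ be the corresponding row of $\Delta$. Define
$$c_{g,h}=\sum_{h'=1}^{\ell}\frac{\langle\delta_u,\mathbf 1_{F_{g,h'}}\rangle^2}{n_{h'}}+\frac1{n_h}\sum_{i\in\text{block }g}(\delta_u)_i^2 .$$
Summed over all cells, the first terms are at most $\sum_F\|\Delta\mathbf 1_F\|^2/|F|$, where $F$ ranges over the cells. This has expectation at most $Rm\ell$. For the second terms, (4) gives $\mathbb E\|\delta_u\|^2\le NR=mR$, and there are $n_h$ rows $u$ at level $h$. They too contribute at most $Rm\ell$. Thus
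$$\mathbb E\sum_{g,h}c_{g,h}\le2Rm\ell.\tag{9}$$

In every outcome, at least $m/2$ blocks contain at most $\ell/2$ queried experiments. Each such block has at least $\ell/2$ cells with no query. Let $F_{g,h}$ be one of these cells. On it $\delta_u=-u$, which contributes $-\sqrt{\kappa^h/\ell}$ to $\langle\delta_u,f_g\rangle=0$. So either the lower or the higher levels of block $g$ contribute at least $\frac12\sqrt{\kappa^h/\ell}$.

If the lower levels do, Cauchy–Schwarz gives
$$\frac{\kappa^h}{4\ell}\le c_{g,h}\sum_{h'<h}\kappa^{h'}\le2\kappa^{h-1}c_{g,h}.$$
On the higher levels of the block, $u$ vanishes, so $\delta_u$ has at most $\ell/2$ nonzero entries there. The squared entries of $f_g$ there are at most $\kappa^{-h-1}$. So if the higher levels make the contribution, then
$$\frac{\kappa^h}{4\ell}\le\frac\ell2\,\kappa^{-h-1}\,n_h\,c_{g,h}=\frac\ell2\,\kappa^{h-1}c_{g,h}.$$
Since $\kappa=\ell^3$ and $\ell\ge4$, both cases give $c_{g,h}\ge\ell/2$. There are at least $m\ell/4$ such cells, so (9) yields $R\ge\ell/16$. ∎
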